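# Complexity Analysis of Newton-type Algorithms for CQP: A Tight Lower Bound in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many Newton systems are needed to minimize a strongly convex quadratic function over the nonnegative orthant in high dimension. We consider all randomized algorithms that access the Hessian only through exactly solved primal-dual Newton systems. This class contains the interior-point methods based on any kernel function. Let the condition number κ be large and the relative accuracy ε small. We prove that $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ rounds are necessary, even with $q$ systems per round, provided that the dimension exceeds a fixed polynomial in $q\sqrt\kappa\log\frac1\varepsilon$. The accelerated projected gradient method attains this bound with matrix-vector products alone.

**Keywords** Convex quadratic programming, kernel function, interior-point methods, Newton system, lower bound.

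**AMS 2010 subject classifications** 90C20, 90C51, 68Q17

## 1. Introduction

Interior-point methods (IPMs) became prominent with the work of Karmarkar [1]. Monteiro and Adler [2] showed that $O(\sqrt n\log\frac n\varepsilon)$ Newton systems suffice for convex quadratic programming (CQP). Peng, Roos and Terlaky [3] and Bai, El Ghami and Roos [4] modified the right-hand side of these systems by a kernel function and obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates. Many kernels have been tried since. Our starting point is the paper of Chalekh and Djeffal [5], who study a hyperbolic-logarithmic kernel for CQP. We use none of their estimates.

The analysis in [5] follows the linear case and treats the two scaled directions as orthogonal. In CQP their inner product is $\Delta x^TQ\Delta x/\mu$, which is positive for a strongly convex objective. This raises the question of how much a good kernel, or any other use of Newton systems, can gain from curvature. If $Q$ has condition number κ and the constraints are $x\ge0$, accelerated projected gradient steps need $O(\sqrt\kappa\log\frac1\varepsilon)$ products with $Q$ [6, 7]. A Newton system is much stronger than a product, since a single one solves the unconstrained problem. Can Newton systems improve on $\sqrt\kappa$ without paying a power of $n$?

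Recent work improves the count of Newton systems in other settings. In [8], Vladu obtains the exponent $1/3$ in $n$ for M-matrices. In [9], Ma, Végh and Vladu improve the dependence on the handicap for complementarity problems.

The lower bounds known to us do not answer our question. Todd and Ye [10] and Allamigeon et al. [11, 12] restrict the steps of the method or keep it near a central path. The bounds in [6, 13, 14, 15] concern gradients or matrix-vector products. The second-order bounds of Arjevani, Shamir and Shiff [16] use nonquadratic functions.

We show that the answer is negative. For large κ, small ε and $n\ge(q\sqrt\kappa\log\frac1\varepsilon)^{130}$, the optimal number of rounds of $q$ exact Newton systems is

$$\Theta\left(\sqrt\kappa\,\log\frac1\varepsilon\right)$$

among randomized algorithms with no other access to $Q$. The iterates may be arbitrary. We make no attempt to optimize the exponent 130.

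Several ingredients come from earlier work. Our instance contains Nesterov's chain [6]. Planted rank-one terms were used for query lower bounds in [14], and we use Gaussian conditioning as in [17]. The picture of a decoding front that crosses one layer at a time comes from spatial coupling [18]. The new steps are to encode absolute values in the constraints, to simulate exact Newton systems by restricted linear computations, and to prove that such computations cannot take absolute values.

Section 2 defines the problem and the algorithms. Section 3 constructs the instances, proves the complexity results and closes with some remarks.

We write $xs$ for the componentwise product, $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean or operator norm, and $P_U$ for the orthogonal projection onto $U$. Quotients and squares of vectors are componentwise. All maps are measurable, and constants in $O(\cdot)$ are absolute.

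## 2. Preliminaries

We consider CQP without equality constraints,

$$\min\left\{c^Tx+\tfrac12x^TQx:\ x\ge0\right\},\tag{P}$$

under the following condition.

**Assumption 1.** $Q$ is symmetric and $I\preceq Q\preceq\kappa I$.

The minimizer $x^*$ is characterized by $s^*=Qx^*+c$, $x^*,s^*\ge0$ and $x^*s^*=0$. If $x\ge0$ and $s=Qx+c\ge0$, then

$$x^Ts\ge(x-x^*)^T(s-s^*)\ge\|x-x^*\|^2.\tag1$$

An IPM with kernel function ψ puts $v=\sqrt{xs/\mu}$ and finds its direction from $\Delta s=Q\Delta x$ and $s\Delta x+x\Delta s=-\mu v\psi'(v)$. We allow every system of this shape.

**Definition 1.** A *Newton system* is given by $\lambda,\lambda'\in\mathbb R^n_+$ with $\lambda+\lambda'>0$ and by $r\in\mathbb R^n$. Its answer is the unique solution $(\Delta x,\Delta s)$ of

$$\Delta s=Q\Delta x,\qquad\lambda\Delta x+\lambda'\Delta s=r.\tag2$$

This includes products with $Q$ and solves with $Q+D$ for diagonal $D\succeq0$. It also includes the solves with principal submatrices used by active-set and projected Newton methods.

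**Definition 2.** A *$(T,q)$-algorithm* is any method of the form shown in Figure 1.

```
INPUT: n, κ, c, a starting point, and a random seed.
FOR j = 1, ..., T DO
    choose q Newton systems from the input and all earlier answers;
    receive their exact answers.
END
OUTPUT: any function x̂ of the input and the answers.
```
Figure 1. Generic Newton-type algorithm for CQP.

Other computation is free, so every kernel, barrier update and line search is allowed.

We use four standard facts. For the concentration inequalities, see [19].

**(F1)** A standard Gaussian matrix with both dimensions at most ℓ has norm at most $3\sqrt\ell$, except with probability $\exp(-\ell/2)$. For a standard Gaussian vector of dimension at most ℓ, the same holds with $2\sqrt\ell$.

**(F2)** Let $z\in\mathbb R^\ell$, $\ell\ge3$, have a law invariant under the orthogonal maps fixing $e$, and let $M\ge1$. Then $\|z\|_\infty\le M\|z\|/\sqrt\ell$, except with probability $2\ell\exp(-(M-1)^2/4)$. This is the spherical cap bound in $e^\perp$.

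**(F3)** (Pollack and Roy [20].) A family of $s$ polynomials of degree at most $D$ in ℓ real variables realizes at most $(O(sD))^\ell$ sign vectors in $\{-,0,+\}^s$.

**(F4)** Let $X$ be standard Gaussian in $\mathbb R^\ell$. Suppose that $\Phi-\mathrm{id}$ and its derivative have norm at most β on the ball of radius ρ about the origin, with $\beta(\ell+\rho)$ small. Then the laws of $X$ and $\Phi(X)$ differ in total variation by at most $\Pr(\|X\|>\rho)+O(\beta(\ell+\rho))$. Indeed, Φ is injective on the ball, and the change of variables formula compares the two densities.

## 3. The new family of problems and its properties

Fix integers $K\ge2$ and $T,q\ge1$. Put $L=2T+K$, and let $M\ge qL$ be a sufficiently large integer. The symbol $o(1)$ refers to $M\to\infty$, uniformly in all other choices. Set

$$N=M^{128},\quad p=M^{-14},\quad m=pN,\quad\sigma=\frac{24}{\sqrt N},\quad\gamma=1-\frac1K,\quad n=3NL.$$

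For $t=1,\dots,L$, the *layer* $a_t\in\{-1,0,1\}^N$ has independent entries, equal to each of $\pm1$ with probability $p/2$. Let $S_t$ be its support, and put

$$u_t=\frac{a_t}{\sqrt m},\qquad b_t=\frac{a_t^2-pe}{\sqrt m}.$$

For $t<L$, let $G_t$ be a standard Gaussian $N\times N$ matrix. All layers and matrices are independent. The *link* $t$ is

$$W_t=\sigma G_t+u_{t+1}b_t^T,\qquad Z_t=W_t\left(I-\tfrac1Nee^T\right).$$

Thus the absolute values of one layer give access to the signed entries of the next.

The variable $x\in\mathbb R^n_+$ consists of blocks $\xi_t,w_t^+,w_t^-\in\mathbb R^N_+$. Put $g_1=u_1$, $g_t=Z_{t-1}\xi_{t-1}$ for $t\ge2$, $\delta_t=M^2\gamma^t/\sqrt N$, and

$$y_t^\pm=\pm g_t-\xi_t+w_t^\pm-\delta_te.\tag3$$

Let $\nu=(1-\gamma)^2/\gamma$, with $\nu_t=\nu$ for $t<L$ and $\nu_L=\nu+1-\gamma$. Our objective is

$$f(x)=\sum_{t=1}^L\left(\tfrac12\|y_t^+\|^2+\tfrac12\|y_t^-\|^2+\tfrac{\nu_t}2\|\xi_t\|^2+\delta_te^T\xi_t\right).$$

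The starting point $x^0$ has $\xi_t=0$ and $w_t^\pm=\delta_te$. With $Z_L=0$, we have

$$\nabla_{w_t^\pm}f=y_t^\pm,\qquad\nabla_{\xi_t}f=\nu_t\xi_t+\delta_te-y_t^+-y_t^-+Z_t^T(y_{t+1}^+-y_{t+1}^-).\tag4$$

Let $\mathcal G$ be the event that $\big||S_t|/m-1\big|\le\sqrt p$ and $\|G_t\|\le3\sqrt N$ for all $t$. By the Chernoff bound and (F1), it has probability $1-o(1)$. On $\mathcal G$ we have $\|u_t\|,\|b_t\|\le2$ and $\|Z_t\|\le76$.

**Lemma 1.** There is an absolute constant $C_1$ with the following property. Put

$$\Lambda=2C_1K^2,\qquad Q_1=\Lambda\nabla^2f,\qquad c=\Lambda\nabla f(0),\qquad\kappa_1=C_1\Lambda+1.$$

Then $c$ depends on the random data only through $a_1$. On $\mathcal G$,

$$2I\preceq Q_1\preceq(\kappa_1-1)I,\qquad\|c\|\le M^5.$$

Moreover, a nonrandom vector $d>0$ satisfies $d\,(Q_1d)=e$ and $\|d\|\le\sqrt n$.

*Proof.* Let $\tilde y$ be the homogeneous linear part of (3). Then $x^T\nabla^2f\,x=\|\tilde y\|^2+\sum_t\nu_t\|\xi_t\|^2$, with $K^{-2}\le\nu_t\le1$. On $\mathcal G$ we have $\|\tilde y\|=O(\|x\|)$ and $\|w^\pm\|=O(\|\tilde y\|+\|\xi\|)$. Hence $(C_1K^2)^{-1}I\preceq\nabla^2f\preceq C_1I$ for a suitable $C_1$.

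By (4), the blocks of $\nabla f(0)$ are $3\delta_te$ and $-\delta_te$, with $\pm u_1$ added in the blocks $w_1^\pm$. This gives the claims about $c$.

Finally, let $(\alpha_t,\beta_t)>0$ minimize

$$\Lambda\left((\beta-\alpha)^2+\tfrac{\nu_t}2\alpha^2\right)-\log\alpha-2\log\beta,$$

and let $d$ have blocks $(\alpha_te,\beta_te,\beta_te)$. Since $Z_te=0$, the stationarity conditions say exactly that $d\,(Q_1d)=e$. On $\mathcal G$ it follows that $2\|d\|^2\le d^TQ_1d=n$. □

Next we show that the minimizer contains every layer.

**Lemma 2.** With probability $1-o(1)$, the minimizer $\bar x$ of $f$ over $x\ge0$ satisfies $\|\bar x-x^0\|=O(\sqrt K)$, and its blocks $\xi_t$ satisfy

$$\|\xi_t\|\le2\gamma^t,\qquad b_t^T\xi_t\ge\tfrac34\gamma^t\qquad(1\le t\le L).$$

*Proof.* We construct a candidate supported on the sets $S_t$ and verify the optimality conditions.

Let $A_t$ be the $S_{t+1}\times S_t$ block of $\mathrm{diag}(a_{t+1})Z_t$, and let $A_L=0$. Interpret $A_0\xi_0$ as $e/\sqrt m\in\mathbb R^{S_1}$. Define $\xi_t,h_t\in\mathbb R^{S_t}$ by

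$$h_t=A_{t-1}\xi_{t-1}-\xi_t-\delta_te,\qquad\nu_t\xi_t+\delta_te-h_t+A_t^Th_{t+1}=0.\tag5$$

After eliminating $h$, this is a positive definite linear system in ξ.

Put $\bar e_t=e/\sqrt{|S_t|}\in\mathbb R^{S_t}$. The planted part of $A_t$ is $(1-|S_t|/N)ee^T/m$. Its Gaussian part has independent rows with covariance at most $\sigma^2I$. By (F1), with probability $1-o(1)$,

$$\|A_t-\bar e_{t+1}\bar e_t^T\|=O(\sqrt p)\qquad(1\le t<L).$$

Compare (5) with the model system in which $A_t=\bar e_{t+1}\bar e_t^T$, $A_0\xi_0=\bar e_1$ and $\delta_t=0$. On vectors orthogonal to $\bar e_t$, the model operator is multiplication by $1+\nu_t$. On the span of the vectors $\bar e_t$, it is tridiagonal. Its off-diagonal entries are $-1$, and its diagonal entries are $\gamma+\gamma^{-1}$, except for the last, which is $\gamma^{-1}$. The inverse of this tridiagonal matrix has entries

$$0\le\frac{\gamma^{|t-t'|}-\gamma^{t+t'}}{\gamma^{-1}-\gamma}\le K\gamma^{|t-t'|},$$

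and the model solution is $\gamma^t\bar e_t$.

In the norm $\max_t\gamma^{-t}\|\xi_t\|$, the inverse model operator therefore has norm at most $KL+1\le2M^2$. In that norm the two operators differ by $O(\sqrt p)$ and the right-hand sides by $O(M^2\sqrt p)$. Since $\sqrt p=M^{-7}$, a Neumann series gives

$$\|\xi_t-\gamma^t\bar e_t\|+\|h_t-(\gamma^{t-1}-\gamma^t)\bar e_t\|=O(M^{-3}\gamma^t).\tag6$$

Extend $\xi_t$ and $h_t$ by zero. Put $g_t'=Z_t^T(a_{t+1}h_{t+1})$, with $g'_L=0$. Then $\|g_t\|,\|g_t'\|=O(\gamma^t)$.

We now pass to coordinatewise bounds. Condition on the layers. Let $O$ be an orthogonal matrix that fixes $e$ and preserves $\mathbb R^{S_t}$. Let Σ be diagonal, equal to $a_t$ on $S_t$ and to 1 elsewhere. The substitution

$$G_{t-1}\mapsto\Sigma O\Sigma G_{t-1},\qquad G_t\mapsto G_tO^T$$

preserves the law of the data. It multiplies by $O$ the vectors $\xi_t$ and $h_t$, and the restrictions of $g_t$ and $g_t'$ to the complement of $S_t$. Thus (F2) applies to these restrictions and to the two error vectors in (6). Since $\gamma^{t-1}-\gamma^t\ge\gamma^t/M$, with probability $1-o(1)$ we have, for all $t$,

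$$\xi_t,h_t>0\ \text{ on }S_t,\qquad|g_{t,i}|,|g'_{t,i}|=O(M\gamma^t/\sqrt N)\le\delta_t\quad(i\notin S_t).$$

Set $y^\pm_{t,i}=h_{t,i}$ if $a_{t,i}=\pm1$, and $y^\pm_{t,i}=0$ otherwise. Define $w_t^\pm$ by (3).

- For $i\in S_t$, the variable $w_{t,i}$ with the sign of $a_{t,i}$ is zero. The other one equals $h_{t,i}+2\xi_{t,i}+2\delta_t>0$ and has zero gradient. The gradient in $\xi_{t,i}$ vanishes by (5).
- For $i\notin S_t$, we have $w_{t,i}^\pm=\delta_t\mp g_{t,i}\ge0$, with zero gradient. Also $\xi_{t,i}=0$, with gradient $\delta_t+g'_{t,i}\ge0$.

As $y_t^\pm\ge0$, the candidate is optimal. Its $t$-th layer differs from that of $x^0$ by $O(\gamma^t)$, and $\sum_t\gamma^{2t}\le K$. The remaining claims follow from (6) and $b_t^T\bar e_t=1+o(1)$. □

The Hessian of our instance is

$$Q=Q_1+\eta X,\qquad\eta=\exp(-M^2),\tag7$$

where $X$ is an independent symmetric matrix, standard Gaussian for the Frobenius inner product. This perturbation prevents the remote digits of an exact answer from revealing the layers.

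### 3.1. Simulation of exact Newton systems

Put $k=M^8$.

**Definition 3.** A *linear procedure* knows $a_1$, has its own randomness, and stores at most $k$ vectors of $\mathbb R^N$ during $T$ rounds. At the start of a round it stores some vectors and selects some diagonal matrices, as arbitrary functions of all it has seen. Every further vector of the round is one of the following:

1. a linear combination of stored vectors, whose coefficients are arbitrary functions of all it has seen;
2. the product of a stored vector with a selected diagonal matrix;
3. the product of a stored vector with some $W_t$ or $W_t^T$.

The order of the operations and their operands are fixed in advance. The output is an arbitrary function of all it has seen. Undefined quantities are set to zero.

A linear procedure can make many more than $L$ successive products in one round. Its limitation is that it chooses diagonal matrices only once per round.

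**Lemma 3.** For every deterministic $(T,q)$-algorithm there is a linear procedure with the following property. For all fixed layers and links in $\mathcal G$, the law of its output is within $o(1)$ in total variation of the law of the algorithm's output on $(Q_1+\eta X,c)$.

*Proof.* We process the at most $M$ systems one at a time.

*Reformulation.* Let $V$ be the span of the earlier answers $\Delta x$, and let $\Pi=P_{V^\perp}$. Put

$$\bar Q=Q+\Pi(\kappa_1I-Q)\Pi,\qquad E=\Pi(\kappa_1I-Q_1)\Pi,\qquad X'=\Pi X\Pi.$$

Then $Q=\bar Q-E+\eta X'$. The matrix $\bar Q$ is determined by the earlier answers, and the range of $\bar Q-\kappa_1I$ lies in the span of the earlier vectors $\Delta x,\Delta s$.

Suppose that $\eta\|X-X'\|\le1$. Then $\bar Q\succeq E+I\succeq(1+1/\kappa_1)E$. Let $x(y)=x(0)+\bar Ry$ solve

$$\lambda x+\lambda'(\bar Qx-y)=r.$$

Here $\bar R$ is the inverse of the principal submatrix of $\bar Q+\mathrm{diag}(\lambda/\lambda')$ on $\{i:\lambda'_i>0\}$, padded with zeros. Hence $0\preceq\bar R\preceq\bar Q^{-1}$. The pair

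$$\big(x(y),\ \bar Qx(y)-y\big)\tag8$$

solves (2) if and only if $y=(E-\eta X')x(y)$.

Put $B=\Pi\bar R\Pi$. Since $\|B\|\le1$ and $\|E^{1/2}BE^{1/2}\|\le\kappa_1/(\kappa_1+1)$, we have

$$\|(BE)^i\|\le\kappa_1\left(\frac{\kappa_1}{\kappa_1+1}\right)^{i-1}\qquad(i\ge1).$$

Let $J=M^5$ and $F=\sum_{i=0}^{J-1}(BE)^i$. As $\kappa_1=O(M^2)$, we get $\|F\|=O(\kappa_1^2)$ and $\|(BE)^J\|\le\eta^2$.

*The procedure.* Compute $z_0=\Pi x(0)$. If $z_0=0$, return (8) with $y=0$, which is exact. Otherwise compute $z_1=Fz_0$ and

$$\zeta=\frac{\|z_1\|\Pi\chi+\chi_0z_1}{\sqrt2},\qquad z_2=z_1-\eta FB\zeta,\qquad y=Ez_2-\eta\zeta,$$

where $\chi\in\mathbb R^n$ and $\chi_0\in\mathbb R$ are fresh standard Gaussians. Return (8).

To see that this is a linear procedure, split each vector into its $3L$ blocks. A product with $Q_1$ takes $O(L)$ operations of types 1 and 3, once $e$ is stored. Products with Π and $\bar Q$ are of type 1. Finally,

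$$x(y)=\frac r{\lambda+\kappa_1\lambda'}+\frac{\lambda'}{\lambda+\kappa_1\lambda'}\big(y-(\bar Q-\kappa_1I)x(y)\big).$$

Both fractions are known at the start of the round. The vector $(\bar Q-\kappa_1I)x(y)$ is a combination of earlier answers with computable coefficients. In total, $O(MJL)\le k$ vectors are stored.

*Coupling.* We maintain a matrix $X$, initially standard Gaussian, with two properties. All answers returned so far are exact for $Q_1+\eta X$. Given the history, $X-X'$ is fixed and $X'$ is standard Gaussian among symmetric matrices on $V^\perp$.

The vector ζ has the conditional law of $X'z_1$, so we take $\zeta=X'z_1$. The identity $(I-BE)z_1=z_0-(BE)^Jz_0$ gives $\|z_0\|=O(\kappa_1)\|z_1\|$. By scaling $r$, we may assume $\|z_1\|=1$. Put

$$z=\Pi x(y)=z_2+(BE)^J(z_0-\eta B\zeta),\qquad\zeta'=\zeta+E(z-z_2)/\eta.$$

Suppose that $z_1^Tz>0$, and put $\omega=z/\|z\|$. The matrix

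$$O=I-\frac{(z_1+\omega)(z_1+\omega)^T}{1+z_1^T\omega}+2\omega z_1^T$$

is a rotation taking $z_1$ to ω. With $h=\zeta'/\|z\|-O\zeta$, replace the block $X'$ of $X$ by

$$\Phi(X')=OX'O^T+h\omega^T+\omega h^T-(h^T\omega)\omega\omega^T.$$

Then $\Phi(X')z=\zeta'$, so $y=(E-\eta\Phi(X'))z$ and the new answer is exact. Earlier answers are unaffected.

The vectors $z,\zeta'$ and the rotation $O$ depend on $X'$ only through ζ. Given ζ, the compression of $X'$ to $V^\perp\cap z_1^\perp$ is standard Gaussian. Hence so is the compression of $\Phi(X')$ to $V^\perp\cap z^\perp$. Both properties are preserved.

The differences $z-z_1$ and $\zeta'-\zeta$ are affine in $X'$, with constant and linear parts of norm at most $\eta M^{O(1)}$. When these differences vanish, $O=I$ and $h=0$. The displayed formulas therefore bound $\Phi-\mathrm{id}$ and its derivative by $\eta M^{O(1)}$ on the Frobenius ball of radius $2n$. By (F1) and (F4), each replacement changes the law of $X$ by at most $\eta M^{O(1)}$.

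If $\eta\|X-X'\|>1$ or $z_1^Tz\le0$, we stop updating $X$. Either event forces $X$ outside that ball, so their total probability is at most $\eta M^{O(1)}$. Otherwise the simulated run is the exact run for the final matrix $X$, whose law is within $o(1)$ of the standard Gaussian law. □

### 3.2. Properties of the hidden layers

Put

$$H=M^{17},\qquad R=M^{-44},\qquad R'=R/p=M^{-30}.$$

An *observation* of a vector $z$ with *gain* ρ is $\sigma\chi+\rho z$, where χ is a fresh standard Gaussian vector.

The first part of the next lemma says that weak information about a layer is not amplified. The second says that linear operations on $a$ do not produce $a^2$.

**Lemma 4.** Let $a$ be a layer, with associated vectors $u,b$. Let $\mathcal F$ be generated by independent auxiliary data and by observations of $u$ and $b$ with nonrandom gains. Suppose that the two gain vectors have norms at most α and β, respectively, where $\alpha,\beta\le R'$. Each of the following statements fails with probability at most $\exp(-H/2)$.

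(i) For a given $\mathcal F$-measurable subspace $U$ of dimension at most $k$,
$$\|P_Uu\|\le\frac{\alpha+R}4,\qquad\|P_Ub\|\le\frac{\beta+2R}4.$$

(ii) Suppose that $\alpha\le R$. Let $z^0,z^1:\mathbb R^{2k^2}\to\mathbb R^N$ be given polynomial maps of degree at most $k+1$ with $\mathcal F$-measurable coefficients. Then every unit vector of the form $z=z^0(\vartheta)+z^1(\vartheta)a$ satisfies $z^Tb\le R'$.

*Proof.* Let $\tilde\alpha,\tilde\beta$ be the norms of the gain vectors divided by $\sigma\sqrt m=24\sqrt p$. By Bayes' formula, the entries of $a$ are independent given $\mathcal F$. The prior weight of the value $j\in\{-1,0,1\}$ at coordinate $i$ is multiplied by $\exp(\varphi_ij+\varphi_i'j^2)$, where

$$\varphi=\tilde\alpha\chi+\tilde\alpha^2a,\qquad\varphi'=\tilde\beta\chi'+\tilde\beta^2\left(a^2-\tfrac12e\right)-\tfrac12\tilde\alpha^2e.$$

Here $\chi,\chi'$ are standard Gaussian, and $\varphi,\varphi'$ are $\mathcal F$-measurable.

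Except with probability $\exp(-H)$, both Gaussian vectors have norm at most $2\sqrt N$ and entries at most $2\sqrt H$ in absolute value. Then

$$\|\varphi\|\le3\tilde\alpha\sqrt N,\quad\|\varphi\|_\infty\le3\tilde\alpha\sqrt H=o(1),\quad\|\varphi'\|\le(3\tilde\beta+\tilde\alpha^2)\sqrt N,\quad\|\varphi'\|_\infty=o(1).$$

From now on we condition on $\mathcal F$ and assume these four bounds. We have

$$p_i:=\Pr(a_i\ne0)=\frac{p\exp(\varphi'_i)\cosh\varphi_i}{1-p+p\exp(\varphi'_i)\cosh\varphi_i},\qquad\mathbb Ea_i=p_i\tanh\varphi_i.$$

Thus each value of $a_i$ has probability at least $p/4$. Also $|\mathbb Ea_i|\le2p|\varphi_i|$ and $|p_i-p|\le2p(|\varphi_i'|+\varphi_i^2)$. Consequently,

$$\|\mathbb Eu\|\le\frac\alpha4,\qquad\|\mathbb Eb\|\le\frac\beta4+\alpha^2\sqrt{\frac Hp}\le\frac{\beta+R}4.\tag9$$

For (i), apply Hoeffding's inequality to each vector of an orthonormal basis of $U$. Except with probability $4k\exp(-2H)$, both $\|P_U(u-\mathbb Eu)\|$ and $\|P_U(b-\mathbb Eb)\|$ are at most $2\sqrt{kH/m}\le R/4$. Together with (9), this proves (i).

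For (ii), define

$$\tau_i=\frac{\mathrm{Cov}(a_i^2,a_i)}{\mathrm{Var}(a_i)}=\frac{(1-p_i)\tanh\varphi_i}{1-p_i\tanh^2\varphi_i},\qquad\tilde b_i=a_i^2-p_i-\tau_i(a_i-\mathbb Ea_i).$$

Then $|\tau_i|\le|\varphi_i|$, $|\tilde b_i|\le2$ and $\mathbb E\tilde b_i=\mathbb E(a_i\tilde b_i)=0$. Moreover,

$$b=\mathbb Eb+\frac{\tau(a-\mathbb Ea)}{\sqrt m}+\frac{\tilde b}{\sqrt m}.\tag{10}$$

The middle term has norm at most $2\|\varphi\|/\sqrt m\le\alpha/(4p)\le R'/4$.

To treat the last term, let $Y$ be a centered random variable each of whose values has probability at least $p/4$. We claim that

$$\mathbb E\exp(Y-4Y^2/p)\le1.\tag{11}$$

If $|Y|\le\frac12$ always, this follows from $\exp(y-y^2)\le1+y$. Otherwise the exponent is at most $-1$ at one value and at most $p/16$ at every value. The expectation is then at most $(1-\frac p4)\exp(\frac p{16})+\frac p4\exp(-1)\le1$.

For a fixed ϑ, apply (11) to the independent centered variables $\sqrt{pH}\,z_i\tilde b_i$. By Markov's inequality, except with probability $\exp(-H)$,

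$$\|z\|\le2\quad\Longrightarrow\quad z^T\tilde b\le65\sqrt{H/p}.\tag{12}$$

Now consider the polynomials $z_i^0(\vartheta)+jz_i^1(\vartheta)-l/N$, for $i\le N$, $j\in\{-1,0,1\}$ and integers $|l|\le N$. By (F3), they realize at most $N^{6k^2}=\exp(o(H))$ sign vectors. Choose one ϑ for each sign vector and impose (12) for all these choices.

Every unit vector $z$ of the family is within $1/N$ of one of the chosen vectors in each coordinate. Hence

$$\frac{z^T\tilde b}{\sqrt m}\le67\sqrt{\frac H{pm}}\le\frac{R'}4.$$

By (9) and (10), $z^Tb\le(3R'+R)/4\le R'$. □

We can now show that a linear procedure advances by at most two layers per round.

**Lemma 5.** For every linear procedure, with probability $1-o(1)$ the blocks $\hat\xi_t$ of its output satisfy

$$|b_t^T\hat\xi_t|\le R'\|\hat\xi_t\|\qquad(2T<t\le L).$$

*Proof.* Let $\mathcal V_t$ and $\mathcal U_t$ be the spans of the vectors multiplied so far by $W_t$ and by $W_t^T$, respectively.

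*Products as observations.* Given the layers and the history, the block $P_{\mathcal U_t^\perp}G_tP_{\mathcal V_t^\perp}$ is still standard Gaussian. This follows by induction, because each product reveals a linear function of $G_t$ chosen from the history.

For a new product $W_tz$, let ω be the normalized component of $z$ orthogonal to $\mathcal V_t$, or zero if there is none. The only new information is $P_{\mathcal U_t^\perp}W_t\omega$. For $\omega\neq0$, it has the law of the projection of an observation of $u_{t+1}$ with gain $\omega^Tb_t$. For $\omega=0$, we make an unused observation with gain zero.

We may therefore replace the product by this observation, followed by a linear combination with stored vectors. Similarly, a product with $W_t^T$ becomes an observation of $b_t$ with gain $\omega^Tu_{t+1}$. The two gain vectors of link $t$ have norms $\|P_{\mathcal V_t}b_t\|$ and $\|P_{\mathcal U_t}u_{t+1}\|$.

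*Rounding.* Round every gain toward zero to a multiple of $N^{-2}$. Since $\|u_t\|,\|b_t\|\le\sqrt N$ always, this changes the joint law of the layers and the run by at most $k/N$ in total variation. There are now at most $N^{4k}=\exp(o(H))$ possible initial sequences of gains.

*The invariant.* Put $R_t=R$ for odd $t$ and $R_t=R'$ for even $t$. We claim that, with probability $1-o(1)$, throughout every round $j$,

$$\|P_{\mathcal V_t}b_t\|\le R_t,\qquad\|P_{\mathcal U_t}u_{t+1}\|\le R_t\qquad(2j\le t<L).\tag{13}$$

Call an initial sequence of gains *admissible* if, for each link $t$, both of its gain vectors restricted to the rounds $j\le t/2$ have norm at most $R_t$. The sequence preceding the first violation of (13) is admissible.

Fix an admissible sequence. Run the procedure with these prescribed gains, using the same layers, noise vectors and private randomness. This run agrees with the rounded run whenever the latter produces that sequence. It thus suffices to bound the probability that the next product violates (13) in the prescribed run, where the gains are nonrandom. Let that product occur in round $j$ at link $t\ge2j$.

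- *A product with $W_t^T$.* Apply Lemma 4(i) to layer $t+1$, with $\alpha=R_t$ and $\beta=R'$. Let $\mathcal F$ contain all observations, the other layers and the private randomness. The enlarged space $\mathcal U_t$ is $\mathcal F$-measurable, and $(R_t+R)/4\le R_t$.

- *A product with $W_t$, where $t>2j$.* Apply Lemma 4(i) in the same way to layer $t$, with $\alpha=R'$ and $\beta=R_t$. Here $(R_t+2R)/4\le R_t$.

- *A product with $W_t$, where $t=2j$.* The observations of $u_t$ made in round $j$ may have large gains. We leave them out of $\mathcal F$ and include their noise vectors instead. The remaining observations allow $\alpha=R_{2j-1}=R$ and $\beta=R'$.

  All vectors and diagonal matrices available at the start of the round are $\mathcal F$-measurable. Each observation in the round is an $\mathcal F$-measurable vector plus a fixed multiple of $a_t$. Regard the coefficients of all linear combinations in the round as free variables, and add $k$ variables to describe an element of $\mathcal V_t$. By induction over the operations, every element of $\mathcal V_t$ has the form $z^0(\vartheta)+z^1(\vartheta)a_t$, with at most $2k^2$ variables and degree at most $k+1$. Lemma 4(ii) gives $\|P_{\mathcal V_t}b_t\|\le R'=R_t$.

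Each case fails with probability at most $\exp(-H/2)$. A union bound over the admissible sequences proves (13).

Finally, fix an admissible complete sequence and $t>2T$. All observations of layer $t$ allow $\alpha=\beta=R'$. Apply Lemma 4(i) to the span of $\hat\xi_t$, and take a union bound over the sequences and over $t$. □

### 3.3. Complexity analysis

**Theorem 1.** There are absolute constants $C_0\ge1$ and $M_0$ with the following property. Let $K\ge2$, $T,q\ge1$, $M\ge\max\{M_0,q(2T+K)\}$ and $n\ge3M^{129}$ be integers. There are fixed vectors $x^0\ge0$ and $d>0$ with $\|d\|\le\sqrt n$, and a distribution on problems (P), all of which satisfy

$$I\preceq Q\preceq C_0K^2I,\quad\|x^0-x^*\|\le C_0\sqrt K,\quad\|d\,(Qd)-e\|\le\tfrac18,\quad\|c\|\le M^5.$$

For every $(T,q)$-algorithm, with probability at least $3/4$,

$$\|\hat x-x^*\|\ge\frac{\sqrt K}{32}\,16^{-T/K}.\tag{14}$$

*Proof.* By averaging over the seed, it suffices to treat deterministic algorithms. We may also take $n=3NL$, since further coordinates can be added with an identity block in $Q$, $c_i=x_i^0=0$ and $d_i=1$.

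Use the instance (7). By Lemmas 2, 3 and 5, with probability $1-o(1)$ we have, for all $t>2T$,

$$\tfrac34\gamma^t\le b_t^T\xi_t\le R'\big(2\gamma^t+\|\hat\xi_t-\xi_t\|\big)+2\|\hat\xi_t-\xi_t\|.$$

Hence $\|\hat\xi_t-\xi_t\|\ge\gamma^t/4$. There are $K$ such layers and $\gamma^K\ge\frac14$, so

$$\|\hat x-\bar x\|\ge\frac{\sqrt K}4\gamma^{2T+K}\ge\frac{\sqrt K}{16}16^{-T/K}.$$

With probability $1-o(1)$, $\|X\|\le2n$. Then $I\preceq Q\preceq\kappa_1I$ and $\|d\,(Qd)-e\|\le\frac18$ by Lemma 1. Adding the variational inequalities for $x^*$ and $\bar x$ gives

$$\|x^*-\bar x\|\le\eta\|X\|\|\bar x\|\le\eta M^{O(1)}=o(16^{-M}).$$

This proves (14) and the bound on $\|x^0-x^*\|$. Finally, condition the distribution on the listed properties of the problem, which hold with probability $1-o(1)$. □

We now obtain the main result.

**Theorem 2.** There are absolute constants $\kappa_0,\varepsilon_0,c_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$, $q\ge1$ and

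$$n\ge\left(q\sqrt\kappa\log\frac1\varepsilon\right)^{130}.$$

For every randomized $(T,q)$-algorithm with $T\le c_0\sqrt\kappa\log\frac1\varepsilon$, there are a problem (P) satisfying Assumption 1 and a starting point $x^0\ge0$ such that

$$\Pr\big(\|\hat x-x^*\|>\varepsilon\|x^0-x^*\|\big)\ge\tfrac34.$$

Conversely, in every dimension, $\lceil4\sqrt\kappa\rceil\lceil\log_2\frac1\varepsilon\rceil$ products with $Q$ suffice to reach this accuracy.

*Proof.* Apply Theorem 1 with

$$K=\left\lfloor\sqrt{\kappa/C_0}\right\rfloor,\qquad T=\left\lfloor\frac K{36}\log\frac1\varepsilon\right\rfloor,\qquad M=\left\lfloor q\sqrt\kappa\log\frac1\varepsilon\right\rfloor.\tag{15}$$

Its hypotheses hold for large $\kappa_0$ and small $\varepsilon_0$, and a shorter algorithm can be padded with idle rounds. Since $16^{-T/K}>\varepsilon^{1/12}$, the relative error in (14) exceeds $\varepsilon^{1/12}/(32C_0)\ge\varepsilon$. Averaging over the distribution gives a single problem.

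For the converse, $j$ accelerated projected gradient steps leave an objective gap of at most $2\kappa\|x^0-x^*\|^2/(j+1)^2$ [7, Theorem 4.4]. The gap at a feasible $x$ is at least $\frac12\|x-x^*\|^2$. Thus $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $x^*$, and restarting completes the proof. □

Taking $q=1$ and $\varepsilon=\varepsilon_0$ shows that no algorithm of this class has a bound $\kappa^{1/2-\delta}n^{o(1)}\,\mathrm{polylog}\frac1\varepsilon$ with $\delta>0$.

The lower bound also holds from a well-centered point, as IPMs require.

**Corollary 1.** Let $\kappa\ge\kappa_0$, $0<\varepsilon\le\min\{\varepsilon_0,n^{-3}\}$ and $n\ge(\sqrt\kappa\log\frac1\varepsilon)^{130}$. Consider a feasible IPM of the form in Figure 1 with $q=1$, using any kernel function, barrier update and step size rule. There are a problem satisfying Assumption 1 and a strictly feasible start with $\|x_0s_0-e\|\le\frac14$ on which, with probability at least $3/4$, the method needs

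$$\Omega\left(\sqrt\kappa\log\frac n\varepsilon\right)$$

Newton systems to reach $x^Ts\le\varepsilon$.

*Proof.* Use (15), replace $c$ by $c/n$, and take $x_0=d$. Then $\|x_0s_0-e\|\le\frac18+M^5/\sqrt n\le\frac14$. The minimizer is divided by $n$. By (1) and (14), the gap after $T$ systems exceeds $(32n)^{-2}\varepsilon^{1/6}\ge\varepsilon$. Finally, $\log\frac n\varepsilon\le\frac43\log\frac1\varepsilon$. □

The accelerated rate $1/T^2$ is optimal as well.

**Corollary 2.** Let $T$ be sufficiently large and $n\ge(3qT)^{130}$. For every $(T,q)$-algorithm with feasible output, there are a problem (P) and a starting point $x^0$ on which, with probability at least $3/4$, its objective gap is

$$\Omega\left(\frac{\|Q\|\,\|x^0-x^*\|^2}{T^2}\right).$$

*Proof.* Take $K=T$ and $M=3qT$ in Theorem 1. The gap is at least $\frac12\|\hat x-x^*\|^2=\Omega(T)$, while $\|Q\|\|x^0-x^*\|^2=O(T^3)$. □

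Table 1 summarizes the comparison.

| Problem | Upper bound | Lower bound |
|---|---|---|
| No constraints | 1 Newton system | 1 round |
| $x\ge0$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ products [6, 7] | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ rounds of Newton systems |

Table 1. Complexity under the hypotheses of Theorem 2.

### 3.4. Concluding remarks and future research

We have shown that, in polynomially large dimension, exact Newton systems improve the worst-case complexity of strongly convex CQP over the orthant by at most a constant factor compared with gradient steps. This remains true with randomization, parallel solves and any choice of kernel function.

The result concerns access to $Q$ through (2). It does not cover methods that also inspect all entries of $Q$ or solve with general nondiagonal shifts. Since our dimension is a high power of κ, it also does not show that the factor $\sqrt n$ in interior-point bounds is optimal. A natural next problem is to find the smallest dimension in which the rate $\sqrt\kappa\log\frac1\varepsilon$ remains necessary.
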